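# Robust $H_\infty$ Analysis with a Prescribed Rate of Variation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a necessary and sufficient condition for robust stability of a stable discrete time linear system under structured, causal, linear time varying perturbations whose rates of variation have prescribed positive bounds. The condition is that some member of an explicit sequence of semidefinite tests passes. If the smallest rate bound is $\nu$, the $L$th test determines the stability margin within a factor $1+8/(\nu L)^2$, for every system and every block structure. For a robustly stable loop, the same programs converge to the worst case power gain, also over a finite frequency range, and return periodic perturbations and inputs that nearly attain it. For $\nu\le1$, no family of multipliers fixed independently of the system approximates the gain at a better order. Finally, we extend the stability test to networks of arbitrary size in which identical systems are coupled by memoryless rate bounded gains.

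## Notation

We write $W^*$ for the adjoint, $W^\dagger$ for the pseudoinverse, $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ for the $\ell_2$ norm and for operator norms. Signals are complex sequences indexed by $k\ge0$, and $S$ is the unit delay. The power norm is
$$\|h\|_p^2=\limsup_{N\to\infty}\frac1N\sum_{k<N}|h_k|^2 .$$
A bounded causal linear operator $R$ on $\ell_2$ acts on all signals, and $\|Rh\|_p\le\|R\|\,\|h\|_p$.

## I. Introduction

We study a Linear Time Invariant (LTI) system in feedback with a structured perturbation $\Delta$ whose rate of variation, $\|S\Delta-\Delta S\|$, is at most $\nu$. The two ends of this problem have been understood since the 1990s. Constant scalings are necessary and sufficient for robust stability under arbitrarily fast variation [2], [3]. Frequency dependent scalings are necessary and sufficient for robust stability at *some* unspecified positive rate [4], [5]. At rate zero, the problem contains the structured singular value, which is NP-hard to compute [6].

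For a prescribed rate between these ends, there are sufficient conditions based on swapping lemmas [7], [8]. The closest work is by Köroğlu and Scherer [8], who give Linear Matrix Inequality (LMI) tests for this class of perturbations. To our knowledge, no such test has been shown to be necessary at a prescribed rate, and no bound on its conservatism is available.

This paper provides both. We start from You and Gattami [1], who, following [9], compute the $H_\infty$ norm by a semidefinite program (SDP) over covariance matrices and split its solution into sinusoids. We add two LMIs per block to their program, involving $2L$ lags of the loop signals. Our main step shows that every feasible point is realized, to any accuracy, by a causal perturbation whose rate exceeds $\nu$ by only $O(1/(\nu L^2))$. This estimate does not depend on the system.

In addition, we show that this order cannot be improved by another fixed choice of multipliers. As a byproduct, the scalings in the theorem of Poolla and Tikku [4] can always be taken of degree less than $\pi/\nu+6$.

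Finally, we treat disturbances in a finite frequency range, where time variation obstructs the generalized Kalman–Yakubovich–Popov (KYP) lemma [10], [11], and networks with memoryless coupling.

## II. Robust $H_\infty$ analysis for discrete time systems

### A. Problem formulation

Consider the system
$$x_{k+1}=Ax_k+B\begin{bmatrix}w_k\\ d_k\end{bmatrix},\qquad \begin{bmatrix}z_k\\ e_k\end{bmatrix}=Cx_k+D\begin{bmatrix}w_k\\ d_k\end{bmatrix},\qquad x_0=0,$$
with complex data and $A$ Schur stable. In operator form,
$$z=M_{11}w+M_{12}d,\qquad e=M_{21}w+M_{22}d.$$
The loop is closed by $w=\Delta z$, which stands for
$$w^{i,c}=\Delta_i z^{i,c},\qquad i=1,\dots,m,\quad c=1,\dots,r_i .$$
Thus block $i$ is repeated $r_i$ times, and it may have any size. For $\nu=(\nu_1,\dots,\nu_m)$ with $\nu_i\ge0$, let $\mathcal D(\nu)$ be the set of such $\Delta$ in which each $\Delta_i$ is a causal linear operator on $\ell_2$ with
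$$\|\Delta_i\|\le1,\qquad \|S\Delta_i-\Delta_iS\|\le\nu_i. \tag{1}$$
The second bound is void when $\nu_i\ge2$. As in [4], the blocks may have memory.

The loop is *robustly stable* on a set of perturbations if $I-M_{11}\Delta$ has a bounded causal inverse for each $\Delta$ in the set. It is *uniformly* robustly stable if these inverses have a common bound. We want to compute the margin
$$\rho=\sup\{t>0:\ \text{the loop is robustly stable on } t\mathcal D(\nu)\}$$
and, for a robustly stable loop, the worst case gain
$$\gamma(\nu)=\sup\{\|e\|_p:\ \Delta\in\mathcal D(\nu),\ \|d\|_p\le1\}. \tag{2}$$
As in [1], the gain is measured in the power norm, so it ignores start-up transients.

### B. Main Result

Fix an integer $L\ge1$. Let $\xi_k$ consist of $x_k$ and the previous $2L$ samples of $z$ and $w$, and put $v_k=(\xi_k,w_k,d_k)$. Then $\xi_k=Fv_k$ and $\xi_{k+1}=Gv_k$, where $F=[\,I\ \ 0\,]$ and $G=[\,\mathcal A\ \ \mathcal B\,]$. The matrix $\mathcal A$ is Schur stable, and $(\mathcal A,\mathcal B)$ need not be controllable. For inputs in $\ell_2$, the matrix $V=\sum_kv_kv_k^*$ satisfies
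$$V\succeq0,\qquad FVF^*=GVG^*. \tag{3}$$

Each of the signals $d$, $e$, $S^az$ and $S^aw$, for $0\le a\le2L$, has the form $h_k=C_hv_k$, and so do their channels. Their inner products are the linear functions
$$\langle h,h'\rangle_V=\operatorname{Tr}(C_{h'}VC_h^*).$$
Let $T^i_z(V)$ be the matrix with entries
$$\langle S^{L+a}z^{i,c},\,S^{L+b}z^{i,c'}\rangle_V,\qquad -L\le a,b\le L,$$
in row $(a,c)$ and column $(b,c')$. Define $T^i_w(V)$ in the same way. Let $E_-$, $E_+$ and $E_0$ select the columns with $b<L$, $b>-L$ and $b=0$, respectively, and put
$$\nabla K=E_-^*KE_--E_+^*KE_+ .$$

Suppose that $z\in\ell_2$ vanishes for $k<L$, and that $w=\Delta z$ with $\Delta\in\mathcal D(\nu)$. Let $Z$ have the columns $S^az^{i,c}$, $|a|\le L$, where negative powers of $S$ mean powers of $S^*$. Define $W$ from $w$ in the same way. Both signals vanish for $k<L$, so $ZE_+=SZE_-$ and $WE_+=SWE_-$. For $K=W^*\Delta_iZ$, this gives
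$$\nabla K=(WE_-)^*S^*(S\Delta_i-\Delta_iS)\,ZE_- .$$
By (1) and Lemma 12 in the appendix, the matrices $T_w=W^*W$ and $T_z=Z^*Z$ satisfy
$$\begin{bmatrix}T_w&K\\K^*&T_z\end{bmatrix}\succeq0,\qquad
\begin{bmatrix}\nu_iE_-^*T_wE_-&\nabla K\\(\nabla K)^*&\nu_iE_-^*T_zE_-\end{bmatrix}\succeq0,\qquad KE_0=T_wE_0. \tag{4}$$

Let $\mathcal F_L(\nu)$ be the set of $V$ satisfying (3) such that, for each $i$, (4) holds with $T_w=T_w^i(V)$, $T_z=T_z^i(V)$ and some $K=K_i$. This convex cone is closed, because the first LMI bounds $K_i$. Our relaxation of (2) is the SDP
$$\gamma_L(\nu)^2=\sup\{\langle e,e\rangle_V:\ V\in\mathcal F_L(\nu),\ \langle d,d\rangle_V\le1\}. \tag{5}$$
We say that *the test of order $L$ passes* if $V=0$ is the only element of $\mathcal F_L(\nu)$ with $\langle d,d\rangle_V=0$. In that case the feasible set of (5) is compact.

The relaxation keeps only finitely many lags, and it contains no causality constraint. The next result shows that this costs only a small increase in the rate. Put
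$$\tau=\frac{\pi}{2L},\qquad \nu_i^+=\frac{\nu_i}2+\sqrt{\frac{\nu_i^2}4+\tau^2}+\tau^2 .$$

**Theorem 1.**

(i) *If the test of order $L$ passes, then the loop is uniformly robustly stable on $\mathcal D(\nu)$, and $\gamma(\nu)\le\gamma_L(\nu)$.*

(ii) *If the loop is robustly stable on $\mathcal D(\nu')$, where $\nu_i'>\nu_i^+$ for all $i$, then the test of order $L$ passes, and $\gamma_L(\nu)\le\gamma(\nu')$.*

(iii) *Suppose all $\nu_i>0$. The loop is robustly stable on $\mathcal D(\nu)$ if and only if the test passes for some $L$. In that case it passes for all large $L$.*

Let $\rho_L$ be the supremum of those $t>0$ for which the test of order $L$ passes after the output $z$ is multiplied by $t$.

**Corollary 2.** *Suppose $0<\nu_i\le2$ for all $i$, and let $\nu_{\min}=\min_i\nu_i$. For every system and every block structure,*
$$\rho_L\le\rho\le\Big(1+\frac{8}{(\nu_{\min}L)^2}\Big)\rho_L. \tag{6}$$
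*If the loop is robustly stable on $\mathcal D(\nu)$, then $\gamma_L(\nu)=\gamma(\nu)+O(L^{-2})$ as $L\to\infty$, with a constant that depends on the system and on $\nu$.*

The size of the SDP is linear in $L$, and relative accuracy $\varepsilon$ in the margin is reached at $L=\lceil\sqrt{8/\varepsilon}/\nu_{\min}\rceil$. The proof uses three lemmas. The first is the rank one decomposition of [1, Sections II and III], which goes back to [12] and [13].

**Lemma 3 (Sinusoidal decomposition).** *If $V$ satisfies (3), then $V=\sum_{\alpha=1}^sv_\alpha v_\alpha^*$ with $Gv_\alpha=e^{j\theta_\alpha}Fv_\alpha$, where $s$ is at most the order of $V$. If, for some $0<\theta_0<\pi$, we also have*
$$GVF^*+FVG^*\succeq2\cos\theta_0\,FVF^*, \tag{7}$$
*then we can take $|\theta_\alpha|\le\theta_0$.*

The second lemma is the main step. It turns a rate bound on finitely many lags into a rate bound on the whole space. Given a unitary matrix $U$ and a matrix $g$, let $\mathcal H_g[a,b]$ be the span of the columns of $U^tg$, $a\le t\le b$. Let $P_l$ be the orthogonal projector onto $\mathcal H_g[-l,l]$, and put
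$$J_g=\sum_{l=0}^{L-1}p_lP_l,\qquad p_l=\cos l\tau-\cos(l+1)\tau. \tag{8}$$
The weights are positive and sum to one, so $0\preceq J_g\preceq I$ and $J_gg=g$. Averaging nested projectors to obtain an almost commuting cutoff is a classical device in operator theory [14]. The cosine weights make the loss quadratic in $1/L$.

**Lemma 4 (Extension).** *Let $(U_g,g)$ and $(U_h,h)$ be two such pairs. Suppose $\|X\|\le1$ and*
$$|y^*(X-U_g^*XU_h)y'|\le\nu_i|y||y'|\quad\text{for }y\in\mathcal H_g[-L,L-1],\ y'\in\mathcal H_h[-L,L-1].$$
*Then $Y=J_gXJ_h$ satisfies $\|Y\|\le1$ and $\|U_gY-YU_h\|\le\nu_i^+$.*

*Proof.* The bound $\|Y\|\le1$ is clear. Consider either pair, and drop the subscript. Put $\mathcal N_0=\{0\}$ and $\mathcal N_l=\mathcal H[-l,l-1]$. The whole space is the orthogonal sum of
$$\mathcal R_l=\mathcal N_{l+1}\ominus\mathcal N_l\quad(0\le l<L),\qquad \mathcal R_L=\mathcal N_L^\perp .$$
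The ranges of $P_l$ and $U^*P_lU$ are $\mathcal H[-l,l]$ and $\mathcal H[-l-1,l-1]$. Both lie between $\mathcal N_l$ and $\mathcal N_{l+1}$. Hence $J$ and $J'=U^*JU$ are block diagonal in this decomposition, and they vanish on $\mathcal R_L$. On $\mathcal R_l$ with $l<L$, each of them equals $\cos((l+1)\tau)I$ plus $p_l$ times a projector. On that subspace we therefore have
$$\|J\|,\ \|J'\|\le\cos l\tau,\qquad \|J-J'\|\le p_l\le\tau\sin l\tau+\tau^2/2 .$$

For a unit vector $y$ with components $y_l\in\mathcal R_l$, define $\phi\in[0,\pi/2]$ by $\cos^2\phi=\sum_{l=0}^L\cos^2(l\tau)|y_l|^2$. Then
$$|Jy|,\ |J'y|\le\cos\phi,\qquad |(J-J')y|\le\tau\sin\phi+\tau^2/2 .$$

With $X'=U_g^*XU_h$, we have
$$Y-U_g^*YU_h=J_g(X-X')J_h+(J_g-J_g')X'J_h+J_g'X'(J_h-J_h').$$
The range of $J$ lies in $\mathcal N_L$, so the hypothesis applies to the first term. For unit vectors $y,y'$ with angles $\phi,\psi$, we obtain
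$$\begin{aligned}|y^*(Y-U_g^*YU_h)y'|&\le\nu_i\cos\phi\cos\psi+\tau\sin(\phi+\psi)+\tau^2\\&\le\frac{\nu_i}2+\frac{\nu_i}2\cos(\phi+\psi)+\tau\sin(\phi+\psi)+\tau^2\ \le\ \nu_i^+.\qquad\blacksquare\end{aligned}$$

The third lemma restores causality. It combines narrow band filters with modulation, in the spirit of [4].

**Lemma 5 (Causal realization).** *Let $\omega_1,\dots,\omega_s$ be multiples of $2\pi/N$ that are distinct modulo $2\pi$, and let $\tilde U=\operatorname{diag}(e^{-j\omega_\alpha}I)$. For every block matrix $Y=[Y_{\alpha\beta}]$ with $\|Y\|\le1$, there is a causal, $N$-periodic operator $\Delta_Y$ of finite memory such that*
$$\|\Delta_Y\|\le1,\qquad\|S\Delta_Y-\Delta_YS\|\le\|\tilde UY-Y\tilde U\|+4\sqrt s/N .$$
*Its response to $\sum_\beta z_\beta e^{j\omega_\beta k}$ equals $\sum_{\alpha,\beta}Y_{\alpha\beta}z_\beta e^{j\omega_\alpha k}$ for $k\ge2N-2$.*

*Proof.* Let $H_\alpha=\frac1N\sum_{t=0}^{N-1}e^{j\omega_\alpha t}S^t$. Its frequency response is $1$ at $\omega_\alpha$ and $0$ at the other $\omega_\beta$. By Bessel's inequality in $\mathbb C^N$, the squared moduli of these $s$ responses sum to at most one at every frequency. Hence
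$$(\Gamma_1z)_k=\big(e^{-j\omega_\alpha k}(H_\alpha z)_k\big)_{\alpha=1}^s,\qquad \Gamma_2h=\sum_\alpha H_\alpha\big(e^{j\omega_\alpha k}h_{\alpha,k}\big)_{k\ge0}$$
are causal contractions. Put $\Delta_Y=\Gamma_2Y\Gamma_1$. It has the stated norm, periodicity, memory and response.

Since $(S-e^{-j\omega_\alpha})H_\alpha=e^{-j\omega_\alpha}(S^N-I)/N$, both $\Gamma_1S-\tilde U\Gamma_1$ and $S\Gamma_2-\Gamma_2\tilde U$ have norm at most $2\sqrt s/N$. Thus $S\Delta_Y-\Delta_YS$ is within $4\sqrt s/N$ of $\Gamma_2(\tilde UY-Y\tilde U)\Gamma_1$. ∎

Together, these lemmas realize every feasible point.

**Proposition 6.** *Let $V\in\mathcal F_L(\nu)$, let $\nu_i'>\nu_i^+$ for all $i$, and let $\eta>0$. There are a periodic $\Delta\in\mathcal D(\nu')$ of finite memory and periodic signals $z,d$ such that*
$$\|z\|_p^2=\langle z,z\rangle_V,\qquad\|d\|_p^2=\langle d,d\rangle_V,$$
$$\|(I-M_{11}\Delta)z-M_{12}d\|_p\le\eta,\qquad \|M_{21}\Delta z+M_{22}d\|_p\ge\langle e,e\rangle_V^{1/2}-\eta .$$
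*If $V\ne0$, then $z$ and $d$ are not both zero.*

*Proof.* Decompose $V$ by Lemma 3. Each $v_\alpha e^{j\theta_\alpha k}$ is a steady state trajectory. Its amplitudes satisfy $(z_\alpha,e_\alpha)=M(e^{j\theta_\alpha})(w_\alpha,d_\alpha)$, where $M$ is the transfer matrix of the system.

Fix a block $i$. Let $g$ be the matrix whose column $c$ stacks $w^{i,c}_1,\dots,w^{i,c}_s$, and form $h$ from $z$ in the same way. With $U=\operatorname{diag}(e^{-j\theta_\alpha}I)$ of the appropriate sizes, put
$$W=[\,U^{-L}g\ \cdots\ U^Lg\,],\qquad Z=[\,U^{-L}h\ \cdots\ U^Lh\,]. \tag{9}$$
Then $T^i_w(V)=W^*W$ and $T^i_z(V)=Z^*Z$.

By the first LMI in (4) and Lemma 12, $X=(W^\dagger)^*K_iZ^\dagger$ is a contraction with $K_i=W^*XZ$. The equality in (4) reads $W^*Xh=W^*g$. The columns of $Xh$ and $g$ lie in the range of $W$, so $Xh=g$. Since $WE_+=UWE_-$ and $ZE_+=UZE_-$, the second LMI in (4) is the hypothesis of Lemma 4. Therefore $Y_i=J_gXJ_h$ satisfies
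$$Y_ih=g,\qquad\|Y_i\|\le1,\qquad\|UY_i-Y_iU\|\le\nu_i^+. \tag{10}$$

The frequencies $\theta_\alpha$ may coincide. For large $N$, choose distinct multiples $\omega_\alpha$ of $2\pi/N$ with $\omega_\alpha\to\theta_\alpha$, and let $\Delta_i=\Delta_{Y_i}$. By Lemma 5, $\Delta\in\mathcal D(\nu')$ for large $N$.

Put $z_k=\sum_\alpha z_\alpha e^{j\omega_\alpha k}$, and define $w$ and $d$ likewise. Then $\Delta z$ agrees with $w$ for $k\ge2N-2$. Powers at distinct frequencies add, which gives the two equalities. The two inequalities hold for large $N$ because $M(e^{j\omega_\alpha})\to M(e^{j\theta_\alpha})$.

If $z=0$ and $d=0$, then $w=0$ by (10). Since $\mathcal A$ is Schur stable, every $v_\alpha$ is then zero. ∎

*Proof of Theorem 1.* (i) Let $\ell_2^L$ be the space of $\ell_2$ signals that vanish for $k<L$. We claim that, for some $\delta>0$,
$$\|(I-M_{11}\Delta)z\|\ge\delta\|z\|\qquad\text{for all }\Delta\in\mathcal D(\nu),\ z\in\ell_2^L. \tag{11}$$
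Otherwise there are unit vectors $z^n\in\ell_2^L$ and $w^n=\Delta^nz^n$ with $\|z^n-M_{11}w^n\|\to0$. Let $V^n$ be the matrix $\sum_kv_kv_k^*$ generated by the input $(w^n,0)$. These matrices are bounded and satisfy (3). The Gram matrices formed from $w^n$ and $z^n$ satisfy (4), and they differ from $T^i_w(V^n)$ and $T^i_z(V^n)$ by $o(1)$. A limit point $V$ thus lies in $\mathcal F_L(\nu)$, with $\langle d,d\rangle_V=0$ and $\langle z,z\rangle_V=1$. This contradicts the assumption.

The bound (11) holds along the path $t\Delta$, $0\le t\le1$. By the method of continuity, $I-M_{11}\Delta$ is invertible on $\ell_2^L$, and its inverse has norm at most $1/\delta$. Apply this to a constant structured contraction $\Delta_0$, with an impulse at time $L$ as the right hand side. It follows that $I-D_{11}\Delta_0$ has an inverse of norm at most $1/\delta$, where $D_{11}$ is the feedthrough of $M_{11}$.

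For general $\Delta\in\mathcal D(\nu)$, the operator $I-M_{11}\Delta$ is lower triangular in time, and all its diagonal blocks have the form $I-D_{11}\Delta_0$. Solving successively at times $0,\dots,L-1$ and then on $\ell_2^L$ gives a causal inverse with a uniform bound.

For $d\in\ell_2^L$, the closed loop trajectory generates an element of $\mathcal F_L(\nu)$, so $\|e\|\le\gamma_L(\nu)\|d\|$. For general $d$, setting the first $L$ samples to zero changes $e$ by an $\ell_2$ signal. Truncation and causality now give $\|e\|_p\le\gamma_L(\nu)\|d\|_p$.

(iii) Sufficiency is (i). Suppose that the test fails for infinitely many $L$. Since $\nu_i^+\to\nu_i>0$, Proposition 6 gives, for every $\eta>0$, a periodic $\Delta\in\mathcal D((1+\eta)\nu)$ of finite memory and a periodic $z\ne0$ with
$$\|(I-M_{11}\Delta)z\|_p\le\eta\|z\|_p. \tag{12}$$
Lemma 14 in the appendix joins these into one destabilizing element of $\mathcal D(\nu)$.

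(ii) If the test fails, Proposition 6 gives (12) with $\Delta\in\mathcal D(\nu')$ for every $\eta>0$. Lemma 14 then contradicts robust stability on $\mathcal D(\nu')$. So the test passes.

By (iii) and (i), applied to $\nu'$, the inverses $(I-M_{11}\Delta)^{-1}$ have a common bound $\kappa$ on $\mathcal D(\nu')$. Let $V$ be feasible for (5), and take $\Delta,z,d$ from Proposition 6. The actual loop signal $(I-M_{11}\Delta)^{-1}M_{12}d$ is within $\kappa\eta$ of $z$ in the power norm. Hence
$$\gamma(\nu')\ge\langle e,e\rangle_V^{1/2}-\eta-\|M_{21}\|\kappa\eta .$$
Let $\eta\to0$ and take the supremum over $V$. ∎

*Proof of Corollary 2.* Put $\varepsilon=8/(\nu_{\min}L)^2$. Since $\nu_i\le2$ and $3\pi^2/4<8$,
$$\nu_i^+\le\nu_i+\tau^2/\nu_i+\tau^2\le\nu_i(1+3\tau^2/\nu_i^2)<(1+\varepsilon)\nu_i .$$
Moreover, $\mathcal D((1+\varepsilon)\nu)\subseteq(1+\varepsilon)\mathcal D(\nu)$. Thus (6) follows from parts (i) and (ii) of Theorem 1, applied to the scaled systems.

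If the loop is robustly stable on $\mathcal D(\nu)$, it is uniformly so. For small $\varepsilon$, a Neumann series shows that replacing $\Delta$ by $(1+\varepsilon)\Delta$ preserves stability and changes the closed loop operator by $O(\varepsilon)$, uniformly in $\Delta$. Therefore
$$\gamma(\nu)\le\gamma_L(\nu)\le\gamma((1+\varepsilon)\nu)\le\gamma(\nu)+O(\varepsilon).\qquad\blacksquare$$

### C. The worst case perturbation extraction

The proof of Proposition 6 is constructive, and we collect its steps here.

**Algorithm 1**

*Input:* A solution $V,K_1,\dots,K_m$ of (3) and (4).

*Output:* A periodic perturbation $\Delta$ and a periodic input $d$.

1. Decompose $V$ into sinusoids as in Lemma 3.
2. For each block, form $W$ and $Z$ by (9), and $J_g$ and $J_h$ by (8).
3. Set $Y_i=J_g(W^\dagger)^*K_iZ^\dagger J_h$.
4. Choose a large $N$, and distinct multiples $\omega_\alpha$ of $2\pi/N$ near $\theta_\alpha$.
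5. Return $\Delta_i=\Gamma_2Y_i\Gamma_1$ and $d_k=\sum_\alpha d_\alpha e^{j\omega_\alpha k}$.

In the setting of Corollary 2, the perturbation $\Delta/(1+\varepsilon)$ belongs to $\mathcal D(\nu)$. If the loop is robustly stable and $V$ is optimal, this perturbation attains $\gamma(\nu)$ up to $O(L^{-2})$ for large $N$.

The block $Y_{\alpha\beta}$ moves power from $\theta_\beta$ to $\theta_\alpha$. A small rate bound does not confine this transfer to nearby frequencies.

**Example 1.** Take one scalar block with $0<\nu\le2$, the frequencies $\phi$ and $\phi+\pi$, and
$$Y=\begin{bmatrix}y_0&y_1\\0&0\end{bmatrix},\qquad y_1=\frac\nu2,\qquad y_0=\sqrt{1-y_1^2}.$$
Then $\|Y\|=1$ and $\|UY-YU\|=\nu$. So a fraction $\nu/2$ of the amplitude can be moved to the opposite side of the unit circle.

### D. Connection to the KYP lemma

The dual of (5) is a KYP inequality with a dynamic multiplier. For each block, take matrices satisfying
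$$\begin{bmatrix}Q_i&N_i\\N_i^*&R_i\end{bmatrix}\succeq0,\quad\begin{bmatrix}Q_i'&N_i'\\N_i'^*&R_i'\end{bmatrix}\succeq0,\quad N_i+E_-N_i'E_-^*-E_+N_i'E_+^*=\Lambda_iE_0^*. \tag{13}$$
Define the Hermitian matrix $\Theta$ by
$$\begin{aligned}\operatorname{Tr}(\Theta V)={}&\sum_i\operatorname{Tr}\big((R_i+\nu_iE_-R_i'E_-^*)\,T_z^i(V)\big)\\&+\sum_i\operatorname{Tr}\big((Q_i+\nu_iE_-Q_i'E_-^*+\Lambda_iE_0^*+E_0\Lambda_i^*)\,T_w^i(V)\big).\end{aligned}$$
Pairing (13) with (4) shows that the right hand side is nonnegative whenever (4) holds.

**Proposition 7.** *Let $\hat\gamma>0$. The test of order $L$ passes and $\gamma_L(\nu)<\hat\gamma$ if and only if there are $P=P^*$ and matrices satisfying (13) such that*
$$G^*PG-F^*PF+\Theta+C_e^*C_e-\hat\gamma^2C_d^*C_d\prec0. \tag{14}$$

*Proof.* The first condition says that no nonzero $V\in\mathcal F_L(\nu)$ satisfies
$$\langle e,e\rangle_V-\hat\gamma^2\langle d,d\rangle_V\ge0. \tag{15}$$
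This follows from (14) by pairing with $V$.

Conversely, form the block diagonal matrix whose blocks are $V$, the scalar in (15), and the matrices of the LMIs in (4). As $V=V^*$ and the $K_i$ range over the solutions of the equalities in (3) and (4), these matrices form a subspace. It has no nonzero positive semidefinite element, since $V=0$ forces $K_i=0$ in (4). By Lemma 13, it is orthogonal to a block diagonal positive definite matrix.

Scale that matrix so that its scalar block is one. Call its first block $\Sigma$, and name the others as in (13). The columns of $K_i$ not selected by $E_0$ are free, which forces the equality in (13). Then $\Sigma+\Theta+C_e^*C_e-\hat\gamma^2C_d^*C_d$ is orthogonal to all Hermitian solutions of $FVF^*=GVG^*$. It therefore equals $F^*PF-G^*PG$ for some $P=P^*$, and (14) follows. ∎

The multipliers (13) apply constant scalings to $\Delta_i$ and to its commutator, as the swapping lemma multipliers of [7], [8] do. What Theorem 1 adds is the converse. It also yields a degree bound in the theorem of [4].

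**Corollary 8.** *Suppose the loop is robustly stable when all rate bounds equal $\nu>0$. Then there are $r_i\times r_i$ trigonometric polynomials $\Psi_i(\theta)\succ0$, of degree less than $\pi/\nu+6$, such that for all $\theta$,*
$$M_{11}(e^{j\theta})^*\operatorname{diag}(\Psi_i(\theta)\otimes I)\,M_{11}(e^{j\theta})\prec\operatorname{diag}(\Psi_i(\theta)\otimes I).$$

*Proof.* Delete $d$ and $e$, and take $L=\lceil\frac\pi2(1+1/\nu)\rceil$. Then $\tau+\tau^2<\nu$ and $2L<\pi/\nu+6$. By Theorem 1(ii), the test with all rates equal to zero passes.

If $V$ satisfies (3), then $T_w^i(V)$ is block Toeplitz by (9). If also $T_w^i(V)\preceq T_z^i(V)$ for all $i$, then $K_i=T_w^i(V)$ solves (4) with rate zero, so $V=0$. Lemma 13 now gives $Q_i\succ0$ such that
$$\sum_i\operatorname{Tr}\big(Q_i(T_z^i(V)-T_w^i(V))\big)<0$$
for all nonzero $V$ satisfying (3). Evaluating this at a single sinusoid gives the claim, with
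$$\Psi_i(\theta)_{cc'}=\sum_{a,b}(Q_i)_{(b,c'),(a,c)}\,e^{j(a-b)\theta}.\qquad\blacksquare$$

One may ask whether filters other than delays would converge faster. Consider one scalar block, and the integral quadratic constraint framework of [15]. We say that a continuous Hermitian $2\times2$ function $\Pi(\theta)$ *certifies* $\hat\gamma>0$ if the following two conditions hold.

- For all $\Delta\in\mathcal D(\nu)$ and all $z\in\ell_2$ vanishing on some fixed initial interval, the Fourier transforms of $z$ and $w=\Delta z$ satisfy $\int(\hat z,\hat w)^*\Pi\,(\hat z,\hat w)\,d\theta\ge0$.
- At every frequency, all steady state amplitudes of the open loop system satisfy $(z,w)^*\Pi\,(z,w)+|e|^2\le\hat\gamma^2|d|^2$.

**Theorem 9.** *Let $0<\nu\le1$, let $q\ge2/\nu$ be an integer, and let $\mathcal S$ be a vector space of continuous real functions of frequency with $\dim\mathcal S<q$. There is a stable system with two states, one scalar block, and $M_{11}=0$, $M_{22}=0$, for which every $\hat\gamma$ certified by a multiplier with $\Pi_{zz}\in\mathcal S$ satisfies*
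$$\hat\gamma\ge\Big(1+\frac2{(\nu q)^2}\Big)\gamma(\nu).$$

The proof is in the appendix. When $M_{11}=0$ and $M_{22}=0$, Theorem 1(ii) gives $\gamma_L(\nu)\le(1+8/(\nu L)^2)\gamma(\nu)$. The certificates from Proposition 7 have $\Pi_{zz}$ in a space of dimension $4L+1$. Hence the order $(\nu L)^{-2}$ is optimal among families fixed independently of the system, and no single $L$ gives the exact gain for all systems.

## III. Bounded Frequency Robust $H_\infty$ Analysis

Fix $0<\theta_0<\pi$. Let $\gamma^{\theta_0}(\nu)$ be the supremum (2) restricted to inputs $d$ that are finite sums of sinusoids with frequencies in $[-\theta_0,\theta_0]$.

By Example 1, the loop signals need not stay in this band, so (7) cannot be imposed on $V$ itself. Instead, we add the following constraints to (5):
$$V=V_1+V_2,\qquad V_1\text{ satisfies (3) and (7)},\qquad V_2\text{ satisfies (3)},\qquad\langle d,d\rangle_{V_2}=0. \tag{16}$$
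Let $\gamma_L^{\theta_0}(\nu)^2$ be the resulting optimal value.

**Proposition 10.** *Theorem 1 and Corollary 2 remain true with $\gamma^{\theta_0}$ and $\gamma_L^{\theta_0}$ in place of $\gamma$ and $\gamma_L$.*

*Proof.* Only the two gain inequalities in Theorem 1 need a new argument.

For (ii), decompose $V_1$ and $V_2$ separately by Lemma 3. The sinusoids from $V_2$ have $d_\alpha=0$. Those from $V_1$ lie in the band, and their $\omega_\alpha$ can be chosen in the band as well. The input constructed in Proposition 6 is then admissible.

For (i), fix $\Delta$ and an admissible $d$. Let $v^N$ be the closed loop response to the restriction of $d$ to $L\le k<N$. The matrix measures $\frac1{2\pi N}\hat v^N(\hat v^N)^*d\theta$ have bounded total masses, and these masses lie in $\mathcal F_L(\nu)$. Take a weak limit $\Phi$ along a sequence of $N$ that realizes the upper limit in $\|e\|_p$. Its total mass $V$ lies in $\mathcal F_L(\nu)$, with
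$$\langle d,d\rangle_V=\|d\|_p^2,\qquad\langle e,e\rangle_V\ge\|e\|_p^2 .$$
The $d$ block of $\Phi$ is carried by the frequencies of $d$. The identity $(G-e^{j\theta}F)\,d\Phi=0$ passes to the limit, and it gives
$$G\,d\Phi\,G^*=F\,d\Phi\,F^*,\qquad G\,d\Phi\,F^*+F\,d\Phi\,G^*=2\cos\theta\,F\,d\Phi\,F^* .$$
Thus $V_1=\Phi([-\theta_0,\theta_0])$ and $V_2=V-V_1$ satisfy (16). ∎

## IV. Analysis with Memoryless Gains

For a memoryless parameter acting on a single system, our test is only claimed to be sufficient. Necessity returns when the gains couple arbitrarily many copies of the system.

Take $s$ copies, and stack each channel over the copies. Close the loop by $w_k^{i,c}=\Delta_{i,k}z_k^{i,c}$, where the matrices $\Delta_{i,k}$ satisfy
$$\|\Delta_{i,k}\|\le1,\qquad\|\Delta_{i,k+1}-\Delta_{i,k}\|\le\nu_i. \tag{17}$$
We may also require some of the blocks to be Hermitian, as in symmetric coupling. Self-adjoint perturbations without a rate bound are treated in [16].

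For a Hermitian block, we modify (4) as follows. Both $T_w$ and $T_z$ are replaced by the matrix $T$ formed from all $2r_i$ channels $z^{i,c},w^{i,c}$. We require $K=K^*$. The equality becomes $KE_z=TE_w$, where $E_z$ and $E_w$ select the columns of $z$ and $w$ with $b=0$.

**Proposition 11.** *If the modified test of order $L$ passes, then the networks (17) are uniformly robustly stable, with a bound independent of $s$. If it fails, then some network with rate bounds $\nu_i^+$ is unstable, and $s$ can be taken at most the order of $V$. Consequently, for $0<\nu_i\le2$, the estimate (6) holds for the margin over networks of all sizes.*

*Proof.* Memoryless gains satisfying (17) also satisfy (1). For a Hermitian block, let $W=Z$ contain the shifts of both $z$ and $w$. Then $K=Z^*\Delta_iZ$ satisfies the modified constraints. The proof of Theorem 1(i) applies with $V$ summed over the copies. The order of $V$ does not depend on $s$, so the compactness argument for (11) gives one $\delta$ for all $s$.

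If the test fails, follow the proof of Proposition 6 up to (10). For a Hermitian block, use $[\,h\ \ g\,]$ in place of both $g$ and $h$ in (8) and (9). Then $X$ and $Y_i=JXJ$ are Hermitian, and (10) still holds.

Let copy $\alpha$ follow the sinusoid $v_\alpha e^{j\theta_\alpha k}$, and set
$$\Delta_{i,k}=U^{-k}Y_iU^k .$$
These gains satisfy (17) with $\nu_i^+$ in place of $\nu_i$, and they map $U^{-k}h$ to $U^{-k}g$. The resulting signal $z$ is not in $\ell_2$, while $(I-M_{11}\Delta)z$ is an exponentially decaying transient. Hence $I-M_{11}\Delta$ has no bounded causal inverse. The last claim follows as in Corollary 2. ∎

## V. Conclusion

We showed that the covariance formulation of $H_\infty$ analysis gives a necessary and sufficient condition for robust stability under structured linear time varying perturbations with any prescribed positive rate bounds. The error of the $L$th test in the stability margin is at most $8/(\nu_{\min}L)^2$ in relative terms, independently of the system. The same programs give the worst case power gain, nearly worst case periodic perturbations, and versions for band limited inputs and for networks. Continuous time systems, and multiplier bases adapted to the system, are not covered here.

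## Appendix

### A. Results from Linear Algebra

Both of the following facts are standard.

**Lemma 12.** *Let $W$ and $Z$ have finitely many columns in Hilbert spaces, and let $t\ge0$. Then*
$$\begin{bmatrix}tW^*W&K\\K^*&tZ^*Z\end{bmatrix}\succeq0$$
*if and only if $|y^*Ky'|\le t\|Wy\|\|Zy'\|$ for all $y,y'$. In that case $X=(W^\dagger)^*KZ^\dagger$ satisfies $K=W^*XZ$ and $\|X\|\le t$.*

*Proof.* The equivalence is the determinant condition for the restriction of the form to the span of $(y,0)$ and $(0,y')$. The inequality shows that $K$ vanishes on $\ker Z$ and $K^*$ vanishes on $\ker W$. Hence $K=W^\dagger WKZ^\dagger Z=W^*XZ$. Applying the inequality to $W^\dagger y$ and $Z^\dagger y'$ gives $\|X\|\le t$. ∎

**Lemma 13.** *A real subspace of Hermitian matrices with no nonzero positive semidefinite element is orthogonal to some positive definite matrix. If the subspace consists of block diagonal matrices, that matrix can be taken block diagonal.*

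*Proof.* Strictly separate the subspace from the compact convex set $\{V\succeq0:\operatorname{Tr}V=1\}$. For the second claim, delete the off-diagonal blocks of the separating matrix. ∎

### B. Joining Perturbations

The next lemma adapts the concatenation argument of [3] so that the rate bound is preserved.

**Lemma 14.** *Let all $\nu_i>0$. Suppose that for every $\eta>0$ there are a periodic $\Delta\in\mathcal D((1+\eta)\nu)$ of finite memory and a periodic $z\ne0$ satisfying (12). Then the loop is not robustly stable on $\mathcal D(\nu)$.*

*Proof.* Take $\eta_n\to0$, with corresponding $\Delta^n$ and $z^n$. Let $h^n$ be the restriction of $z^n$ to $k<N$. The part of $(I-M_{11}\Delta^n)h^n$ at times $k\ge N$ has norm bounded independently of $N$, because $\Delta^n$ has finite memory and $A$ is Schur stable. Hence, for large $N$,
$$\|(I-M_{11}\Delta^n)h^n\|\le2\eta_n\|h^n\| .$$
This inequality is preserved when $h^n$ is delayed by a multiple of the period of $\Delta^n$.

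Choose these delays, together with finitely supported sequences $\chi_n$ taking values in $[0,1]$, so that:

- $\chi_n=1$ on the supports of $h^n$ and $\Delta^nh^n$;
- consecutive values of $\chi_n$ differ by at most $\eta_n\min_i\nu_i/2$;
- the supports of different $\chi_n$ are at distance at least three.

Regard $\chi_n$ as a multiplication operator, and put
$$\Delta=\sum_n(1+2\eta_n)^{-1}\chi_n\Delta^n\chi_n .$$
Each term is a causal structured contraction. The rate of its $i$th block is at most
$$\frac{(1+\eta_n)\nu_i+\eta_n\nu_i}{1+2\eta_n}=\nu_i .$$
The terms act on disjoint sets of times, and so do their commutators with $S$. Thus $\Delta\in\mathcal D(\nu)$.

Finally, $\Delta h^n=(1+2\eta_n)^{-1}\Delta^nh^n$, so
$$\|(I-M_{11}\Delta)h^n\|\le2\eta_n(1+\|M_{11}\|)\|h^n\| .$$
Therefore $I-M_{11}\Delta$ has no bounded inverse. ∎

### C. Proof of Theorem 9

Since $\dim\mathcal S<q$, the evaluations at the $q$ points $2\pi l/q$ satisfy a nontrivial linear relation on $\mathcal S$. Let $\phi$ be a point whose coefficient has the largest modulus. Then every nonnegative $f\in\mathcal S$ satisfies
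$$f(\phi)\le\sum_{l=1}^{q-1}f(\phi+2\pi l/q). \tag{18}$$

Put $\sigma=1/(\nu q)^2\le1/4$. For $0<\lambda<1$, consider the system with $M_{11}=0$, $M_{22}=0$ and
$$M_{12}=\Big[\ \sqrt\sigma\quad \tfrac{\sqrt{1-\sigma}}{\nu}\,(S-e^{-j\phi})\ \Big],\qquad M_{21}=(1-\lambda)(I-\lambda e^{j\phi}S)^{-1}.$$

We first bound its true gain. We have $\|M_{21}\|=1$ and $\|M_{21}(S-e^{-j\phi})\|\le2(1-\lambda)$. Moving $S$ past $\Delta$ gives
$$\|M_{21}\Delta(S-e^{-j\phi})\|\le\nu+2(1-\lambda).$$
Hence
$$\gamma(\nu)\le\sup_\Delta\|M_{21}\Delta M_{12}\|\le1+2(1-\lambda)/\nu. \tag{19}$$

Now let $\Pi$ certify $\hat\gamma$, with $f=\Pi_{zz}\in\mathcal S$. Taking $\Delta=0$ shows that $f\ge0$. The frequency inequality with $d=0$ gives $\Pi_{ww}(\phi)\le-1$. With $w=0$, it gives
$$f(\theta)\Big(\sigma+\frac{1-\sigma}{\nu^2}\,|e^{j\theta}-e^{j\phi}|^2\Big)\le\hat\gamma^2. \tag{20}$$
By (18), (20) and the identity $\sum_{l=1}^{q-1}\csc^2(\pi l/q)=(q^2-1)/3$,
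$$f(\phi)\le\frac{\hat\gamma^2\nu^2q^2}{12(1-\sigma)}\le\frac{\hat\gamma^2}{9\sigma}. \tag{21}$$

Next, take $Y$ from Example 1 and $0<t<1$. By Lemma 5, with $N$ a large multiple of $2q$, the operators $\pm\Delta_{tY}$ belong to $\mathcal D(\nu)$. Apply the integral inequality to both, with input $z_0e^{j\phi k}+z_1e^{j(\phi+\pi)k}$ restricted to a long interval. Adding the two inequalities removes the off-diagonal entries of $\Pi$. Divide by the length of the interval, let this length tend to infinity, and then let $t\to1$. We obtain
$$|y_0z_0+y_1z_1|^2\le f(\phi)|z_0|^2+f(\phi+\pi)|z_1|^2\qquad\text{for all }z_0,z_1 .$$
Thus both values of $f$ are positive, and
$$\frac{y_0^2}{f(\phi)}+\frac{y_1^2}{f(\phi+\pi)}\le1 .$$

Multiply this by $\hat\gamma^2$, and use (21) together with (20) at $\theta=\phi+\pi$. Since $y_1^2=\nu^2/4$ and $y_0^2\ge3/4$,
$$\hat\gamma^2\ge9\sigma y_0^2+\sigma y_1^2+1-\sigma=1+8\sigma y_0^2\ge1+6\sigma .$$
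Finally, $(1+2\sigma)^2<1+6\sigma$. By (19), choosing $\lambda$ close enough to one gives $\hat\gamma\ge(1+2\sigma)\gamma(\nu)$. ∎
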